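# On Necessary and Sufficient Conditions for Equivalence between Weight and Function-Space Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin dynamics on the weights of an overparameterized model can coincide in law with a Riemannian Langevin dynamics on its prediction functions. This is known under strong symmetry or regularity assumptions. We determine exactly when it happens. For analytic models with a proper analytic prior, it happens if and only if the tangent kernel and the prior drift are determined by the prediction function; no group action or manifold structure is needed. For Gaussian priors we classify all models, smooth or not, whose function-space trajectory is Markov. Consequently the equivalence holds for tanh networks of every size and fails for sigmoid, ReLU and deep SELU networks. For ReLU networks whose input and hidden widths are at least two, every Markov state that contains the function also contains the weights up to permutation.

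## 1 Introduction

Take a Bayesian model with weights $\theta\in\mathbb R^d$, a prior $\pi$, a prediction function $\mathcal A\theta=f(\cdot;\theta)$, and a likelihood that depends on $\theta$ only through $\mathcal A\theta$. Prediction requires only the image of the posterior under $\mathcal A$. To sample this image, one can run Langevin dynamics (LD) on the weights and record $\mathcal A\theta_t$. Alternatively, one can run a Riemannian LD on the functions themselves.

The paper *On Equivalences between Weight and Function-Space Langevin Dynamics*, cited below as [EWF], shows that the two procedures can agree in law. Its main result, Proposition 2.1, assumes that the fibers of $\mathcal A$ are the orbits of a discrete group acting smoothly, freely and properly. Unless the group is trivial, it also assumes an isometric action and a flat prior. Linear models and a sum of sines are treated separately. Ordinary networks are not covered: neuron permutations have fixed points, fibers jump in dimension, and the usual priors are Gaussian.

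We replace these sufficient conditions by exact ones.

- For analytic models with arbitrary fibers, the equivalence holds if and only if the tangent kernel and the prior drift depend only on the function (Theorem 2.1). The answer does not depend on the data or the likelihood.
- When typical fibers are discrete, it holds if and only if they are the orbits of a group of isometries preserving the prior (Theorem 2.2). This removes freeness and flatness from the earlier proposition and supplies its converse.
- For Gaussian priors, the trajectory is Markov if and only if the function carries the same information as finitely many polynomials with an explicit closure property (Theorem 2.3). In particular, the function must determine the norm of the weights that it uses.
- These results decide the question for standard feed-forward networks (Sec. 3).

The closest earlier work is geometric. For a smooth submersion onto a manifold, the projection of Brownian motion is classical (Watson, 1973; Pauwels, 1990). Galaz-García et al. (2018) study quotients by compact groups and by metric measure foliations. Menon et al. (2026) study Langevin dynamics under a given closed subgroup of $O(d)$. Mendes & Radeschi (2020a;b) match partitions of a sphere into equidistant submanifolds with *Laplacian algebras*, the polynomial algebras that contain $|\theta|^2$ and are closed under $\Delta$; see also Lin et al. (2025). These works start from a submersion, a group, a foliation or a polynomial algebra. We assume none of these, and in Theorems 2.2 and 2.3 such structure is the conclusion. For noiseless training, the failure of the outputs to obey a closed equation is discussed by Wang et al. (2026). Borrowed proof techniques are credited where they are used.

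## 2 Characterizing the Equivalence

Fix countably many inputs $x_1,x_2,\dots$ that determine the prediction function, starting with the $n$ training inputs. Write $f_i(\theta)=f(x_i;\theta)$ and identify $\mathcal A$ with the Borel map $(f_i)_{i\ge1}$. The prior has a smooth positive density $p$ on $\mathbb R^d$. The log-likelihood $\ell=\lambda(f_1,\dots,f_n)$ is locally Lipschitz in $\theta$. Prior and posterior are proper unless stated otherwise. Weight-space LD is

$$\mathrm d\theta_t=\nabla(\ell+\log p)(\theta_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t. \tag{WLD}$$

Let $P_t$ be its semigroup. The prior generator and the tangent kernel are

$$L_0=\Delta+\nabla\log p\cdot\nabla,\qquad \Theta_{ij}=\nabla f_i\cdot\nabla f_j .$$

Call a function of $\theta$ *basic* if it agrees almost everywhere (a.e.) with a Borel function of $\mathcal A\theta$. We say that (WLD) *projects* if $P_tu$ is basic for all $t>0$ and all bounded basic $u$. This means that $\mathcal A\theta_t$ is Markov, with the same transition function for every absolutely continuous initial law. Any equivalence with a function-space diffusion requires this.

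Now let $\mathcal A$ be *analytic*, meaning that each $f_i$ is real-analytic. Its *rank* $k$ is the largest dimension of $\operatorname{span}\{\nabla f_i(\theta)\}$. It is attained on an open set $R$ of full measure. A *chart* is an open set $U\subset R$ with an analytic diffeomorphism $(c,y):U\to C\times Y$ onto a product of open balls, where $c=f_I:=(f_i)_{i\in I}$ and $|I|=k$. Countably many charts cover $R$. On a chart, $\mathcal A=e\circ c$ for a coordinatewise analytic map $e$.

Let $\rho$ be the Lebesgue density, in the coordinate $c$, of the function-space prior $\mathcal A_\#\pi$ restricted to $e(C)$. It counts all weights mapped to $e(C)$, including those outside $U$. The pushforward metric is given by $G^{-1}=\Theta_I:=(\Theta_{ij})_{i,j\in I}$, and function-space LD is[^1]

$$\mathrm d\tilde f^i_t=\sum_{j\in I}\big[\Theta_{ij}\,\partial_j(\ell+\log\rho)+\partial_j\Theta_{ij}\big](\tilde f_t)\,\mathrm dt+\Big(\sqrt{2\Theta_I(\tilde f_t)}\,\mathrm dB_t\Big)^i. \tag{FLD}$$

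We say that (WLD) is *equivalent to* (FLD) if it projects and, in every chart, these coefficients are well defined and $c(\theta_t)$ solves (FLD) weakly until $\theta_t$ leaves the chart. If $\mathcal A$ is a submersion onto a manifold, uniqueness in law makes this the equality in distribution used in [EWF]. At singular points (FLD) needs a rule for continuation, such as reflection. The definition then requires $\mathcal A\theta_t$ to be a Markov continuation.

[^1]: In the notation of [EWF], $\rho=(d\pi_f/d\mu_{\mathcal F})\sqrt{|G|}$. The term $\frac12\log|G|$ is printed there with the opposite sign. This has no effect in the charts used there, where $G$ is constant.

### 2.1 A General Criterion

Let $\Pi g=\mathbb E_\pi[g\mid\mathcal A\theta]$.

**Theorem 2.1** (proof in Appendix B.2). *The following are equivalent.*

*(i) (WLD) projects.*

*(ii) $\mathcal A\theta_t$ is a Markov process when $\theta_0$ is drawn from the posterior.*

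*(iii) For every $g\in C_c^\infty(\mathbb R^d)$, the function $\Pi g$ has a weak gradient and $|\nabla\Pi g|\le\Pi|\nabla g|$ a.e.*

*If $\mathcal A$ and $p$ are analytic, these are also equivalent to each of the following.*

*(iv) All the functions $\Theta_{ij}$ and $L_0f_i$ are basic.*

*(v) (WLD) is equivalent to (FLD).*

Condition (iii) does not involve $\ell$. A model with a given prior therefore has these properties for every dataset and likelihood, or for none.

The delicate implication is from (iv) to (i). Itô's formula shows that (iv) gives a closed equation. On a singular function space that equation may have many solutions, so it does not by itself give the Markov property.

**Example 2.1** (the conditions cannot be weakened). Take a standard Gaussian prior.

- For $\mathcal A\theta=\theta_1\theta_2$, the drift $-2\theta_1\theta_2$ is basic but the kernel $\theta_1^2+\theta_2^2$ is not.
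- For $\mathcal A\theta=(\cos\theta,\sin\theta)$, the kernel is basic but the drift is not.
- The smooth, non-analytic model $\mathcal A\theta=e^{-1/\theta}\mathbf 1_{\theta>0}$ satisfies (iv). By Theorem 2.3 below it does not project, since it does not determine $|\theta|$.

### 2.2 Overparameterization with Discrete Fibers

In this subsection we also allow a constant $p$, provided that $\lambda$ is $C^1$ and (WLD) does not explode.

**Theorem 2.2** (proof in Appendix B.3). *Let $H$ be the group of Euclidean isometries that preserve both $\mathcal A$ and $p$.*

*(a) Suppose that, within some set of full measure, $\mathcal A\theta=\mathcal A\theta'$ implies $\theta'\in H\theta$. Then (WLD) projects.*

*(b) Suppose that $\mathcal A$ and $p$ are analytic and $\mathcal A$ has rank $d$. Then $H$ is discrete, and it is finite if the prior is proper. Moreover, (WLD) projects if and only if $\mathcal A^{-1}(\mathcal A\theta)=H\theta$ for almost every $\theta$.*

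Part (a) is the standard equivariance argument, and the new content is the converse in (b). In the setting of Proposition 2.1 of [EWF], $\theta$ itself is a local coordinate with $G=I$, so (a) recovers that proposition. Part (b) shows that for analytic models of full rank an isometry group is the only possible source of the equivalence.

### 2.3 Arbitrary Overparameterization under a Gaussian Prior

The next result needs no smoothness of $\mathcal A$ and no assumption on its fibers. Write $\theta_V$ for the orthogonal projection of $\theta$ onto a subspace $V$.

**Theorem 2.3** (proof in Appendix B.4). *Let $\pi=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Then (WLD) projects if and only if there are a subspace $V$ and finitely many homogeneous polynomials $r=(r_1,\dots,r_m)$ in $\theta_V$ such that:*

*(a) $\mathcal A\theta$ and $r(\theta)$ are a.e. Borel functions of each other;*

*(b) the algebra $\mathbb R[r_1,\dots,r_m]$ contains $|\theta_V|^2$ and is closed under $\Delta$ and under $(\Sigma^{-1}\theta)\cdot\nabla$.*

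*In that case (WLD) is equivalent to (FLD) in the coordinates $r$.*

**Example 2.2** (linear models). If $\mathcal A\theta=A\theta$, then $V=\operatorname{Ran}(A^\top)$. The equivalence holds exactly when $V$ is invariant under $\Sigma$. Example 2.1 of [EWF] is the case $\Sigma=I$.

**Example 2.3** (equivalence without a group). Let $\Sigma=I$. Let $Q_1,\dots,Q_9$ be symmetric $16\times16$ matrices with $Q_iQ_j+Q_jQ_i=2\delta_{ij}I$. Put $r_0=|\theta|^2$ and $r_i=\theta^\top Q_i\theta$. The Laplacians of these polynomials are constant, and for $i,j\ge1$,
$$\nabla r_0\cdot\nabla r_i=4r_i,\qquad \nabla r_i\cdot\nabla r_j=4\delta_{ij}r_0 .$$
So the equivalence holds for $\mathcal A=r$. The fibers are those of the octonionic Hopf map, which are not the orbits of any subgroup of $O(16)$ (see Radeschi, 2014).

## 3 Feed-Forward Networks

Consider a fully connected network on $\mathbb R^{n_0}$ with $L\ge1$ hidden layers, scalar output and a locally Lipschitz activation $\sigma$:

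$$h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\sigma(z^l),\qquad f=z^{L+1}.$$

The prior has independent centered Gaussian coordinates. Their variances depend only on the layer and on whether the coordinate is a weight or a bias. This is the form of prior used in the simulations of [EWF].

**Theorem 3.1** (proof in Appendix B.5).

*(a) For $\sigma=\tanh$, (WLD) is equivalent to (FLD) for every depth and all widths.*

*(b) For any nonconstant $\sigma$, if (WLD) projects then $|\theta|$ is basic. Hence $\mathcal A\theta_t$ is not Markov, even at stationarity, if $\sigma$ is ReLU, leaky ReLU, the identity, a nonconstant periodic function or the logistic sigmoid. The same holds for ELU and SELU when $L\ge2$.*

Tanh and sigmoid networks represent the same functions, yet only the former satisfy the equivalence. Part (b) also covers the deeper SELU networks simulated in [EWF]. The insensitivity to width observed there must therefore have a cause other than exact equivalence.

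When the equivalence fails, one may try to restore it by recording further statistics along with the function. For ReLU networks, nothing beyond the order of the neurons can be discarded.

**Theorem 3.2** (proof in Appendix B.6). *Let $\sigma$ be ReLU, and let the input and hidden layers have width at least two. Let $S:\mathbb R^d\to\mathbb R^{\mathbb N}$ be Borel, and suppose that $(\mathcal A\theta_t,S\theta_t)$ is Markov at stationarity. Then every Borel function invariant under permutations of hidden neurons is a.e. a function of $(\mathcal A\theta,S\theta)$. Conversely, $\theta_t$ modulo these permutations is Markov.*

## 4 Conclusion

We have characterized the equivalence for analytic models and classified it for Gaussian priors. It holds for tanh networks and fails for several other standard architectures. The results concern exact equality of laws in continuous time. They give no convergence rates, and they do not exclude approximate descriptions in function space.

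## References

[EWF] *On Equivalences between Weight and Function-Space Langevin Dynamics.*

S. Albeverio, Y. Kondratiev, M. Röckner. Strong Feller properties for distorted Brownian motion and applications to finite particle systems with singular interactions. *Contemp. Math.* 317, 2003.

C. Burke, M. Rosenblatt. A Markovian function of a Markov chain. *Ann. Math. Statist.* 29, 1958.

J. Cheeger, M. Gromov, M. Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.* 17, 1982.

P. Chernoff. Essential self-adjointness of powers of generators of hyperbolic equations. *J. Funct. Anal.* 12, 1973.

C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10, 1994.

M. Fukushima, Y. Oshima, M. Takeda. *Dirichlet Forms and Symmetric Markov Processes.* De Gruyter, 2011.

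F. Galaz-García, M. Kell, A. Mondino, G. Sosa. On quotients of spaces with Ricci curvature bounded below. *J. Funct. Anal.* 275, 2018.

M. Grillo, G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

L. Hörmander. Uniqueness theorems and wave front sets for solutions of linear differential equations with analytic coefficients. *Comm. Pure Appl. Math.* 24, 1971.

S. Lin, R. Mendes, M. Radeschi. Manifold submetries from compact homogeneous spaces. arXiv:2512.16606, 2025.

A. Lytchak, M. Radeschi. Algebraic nature of singular Riemannian foliations in spheres. *J. Reine Angew. Math.* 744, 2018.

R. Mendes, M. Radeschi. Laplacian algebras, manifold submetries and the inverse invariant theory problem. *Geom. Funct. Anal.* 30, 2020a.

R. Mendes, M. Radeschi. Maximality of Laplacian algebras, with applications to invariant theory. arXiv:2012.07914, 2020b.

G. Menon, A. Stromme, A. Vacher. On the implicit regularization of Langevin dynamics with projected noise. arXiv:2602.12257, 2026.

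S. Mizohata. Analyticity of solutions of hyperbolic systems with analytic coefficients. *Comm. Pure Appl. Math.* 14, 1961.

E. M. Ouhabaz. Invariance of closed convex sets and domination criteria for semigroups. *Potential Anal.* 5, 1996.

E. Pauwels. Riemannian submersions of Brownian motions. *Stochastics* 29, 1990.

M. Radeschi. Clifford algebras and new singular Riemannian foliations in spheres. *Geom. Funct. Anal.* 24, 2014.

V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. *Adv. Math.* 376, 2021.

L.-J. Wang, D. Li, H. Duan, J. Wang. Dynamical coarse-graining of neural-network training. arXiv:2610.36180, 2026.

B. Watson. Manifold maps commuting with the Laplacian. *J. Differential Geom.* 8, 1973.

## A Background Knowledge

### A.1 Langevin Semigroups

Let $\mu=e^{\phi}\mathrm d\theta$ with $\phi$ locally Lipschitz. The equation $\mathrm d\theta_t=\nabla\phi\,\mathrm dt+\sqrt2\,\mathrm dB_t$ has a solution that is unique in law up to explosion, with absolutely continuous transition probabilities.

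If $\mu$ is finite, there is no explosion. The semigroup is then self-adjoint on $L^2(\mu)$, with Dirichlet form $\mathcal E(u,v)=\int\nabla u\cdot\nabla v\,\mathrm d\mu$. The domain of the form is $H^1(\mu)=\{u:u,\nabla u\in L^2(\mu)\}$, in which $C_c^\infty$ is dense (Albeverio et al., 2003; Fukushima et al., 2011).

### A.2 The Wave Equation

If $p$ and $u$ are analytic on $\mathbb R^d$, the problem

$$\partial_s^2w=L_0w,\qquad w(0,\cdot)=u,\qquad \partial_sw(0,\cdot)=0 \tag{1}$$

has a unique smooth solution, which is analytic on all of $\mathbb R\times\mathbb R^d$ (Mizohata, 1961; Hörmander, 1971).

For initial data $\zeta\in C_c^\infty$, the solution has compact support at each time and equals $\cos(s\sqrt{-L_0})\zeta$ (Chernoff, 1973). Pairing with such solutions and applying Green's identity gives $w(s,\cdot)=\cos(s\sqrt{-L_0})u$ whenever $u\in L^2(\pi)$.

### A.3 Hermite Polynomials

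Let $\pi=\mathcal N(0,\Sigma)$. The eigenspaces of $L_0$ are finite-dimensional. Their algebraic sum is the space of polynomials, which is dense in $L^2(\pi)$.

Let $\mathcal H_k$ be the polynomials of degree at most $k$ that are orthogonal to all those of lower degree. Differentiation maps $\mathcal H_k$ into $\mathcal H_{k-1}$. Hence the $\mathcal H_2$-component of a polynomial $F$ is $\frac12\theta^\top\mathbb E_\pi[\nabla^2F]\theta$ plus a constant.

## B Proofs

### B.1 Three Lemmas

Basic functions are closed under Borel operations and under a.e. or $L^2$ limits. A *local symmetry* is a diffeomorphism $T$ between open subsets of $\mathbb R^d$ with $\mathcal A\circ T=\mathcal A$. Since $T$ preserves null sets, every basic $u$ satisfies $u\circ T=u$ a.e. on the domain of $T$. If $u$ is continuous, this holds on the whole domain.

**Lemma B.1.** *Let $u$ be Borel. Suppose that $\mathcal A\theta=\mathcal A\theta'$ implies $u(\theta)=u(\theta')$ within a set $\Omega$ of full measure. Then $u$ is basic.*

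*Proof.* By Lusin's theorem there are increasing compact sets $K_j\subset\Omega$, with union of full measure, on each of which $u$ and $\mathcal A$ are continuous. By compactness, $u|_{K_j}$ factors through a continuous function on $\mathcal A(K_j)$. These functions are consistent and define a Borel function on $\bigcup_j\mathcal A(K_j)$. ∎

**Lemma B.2.** *Let $\mathcal A$ be analytic. There is a set $\Omega\subset R$ of full measure with the following property. If $\theta\in\Omega$, $\theta'\in R$ and $\mathcal A\theta=\mathcal A\theta'$, then some analytic local symmetry maps $\theta$ to $\theta'$.*

*Proof.* Fix a countable cover of $R$ by charts. For two charts $U,U'$, let $\tau=\mathrm{pr}_{I'}\circ e:C\to\mathbb R^k$. The set $\{e'\circ\tau=e\}\subset\tau^{-1}(C')$ is defined by analytic equations. It therefore meets each component of $\tau^{-1}(C')$ either in the whole component or in a null set. Obtain $\Omega$ from $R$ by removing the preimages under $c$ of these null sets, for all pairs of charts.

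Let $\theta\in\Omega\cap U$ and $\theta'\in U'$ have the same image. Then $\tau(c(\theta))=c'(\theta')$, and $e'\circ\tau=e$ near $c(\theta)$. There we have $\mathrm{pr}_I\circ e'\circ\tau=\mathrm{id}$, so $\tau$ is a local diffeomorphism. In the two charts, the required symmetry is $(v,y)\mapsto(\tau(v),\,y-y(\theta)+y'(\theta'))$. ∎

**Lemma B.3.** *Suppose that (WLD) has continuous drift, and let $\mathcal L=L_0+\nabla\ell\cdot\nabla$.*

*(a) If $u$ is bounded and Borel, and is $C^2$ on an open set $O$, then $(P_tu-u)/t\to\mathcal Lu$ locally uniformly on $O$ as $t\to0$.*

*(b) If (WLD) projects and $f_i,f_j$ are $C^2$ on an open set of full measure, then $\Theta_{ij}$ and $\mathcal Lf_i$ are basic.*

*Proof.* (a) Apply Itô's formula up to the exit from a small ball around the starting point. The drift is locally bounded, so the probability of exit before time $t$ is $o(t)$, locally uniformly. Since $u$ is bounded, this event contributes $o(t)$.

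(b) By (a), $\mathcal Lu$ is basic whenever $u$ is bounded, basic and $C^2$ on an open set of full measure. Apply this to $u=\arctan f_i$, to $v=\arctan f_j$ and to $uv$. The identity $2\nabla u\cdot\nabla v=\mathcal L(uv)-u\mathcal Lv-v\mathcal Lu$ and the chain rule give the claim. ∎

### B.2 Proof of Theorem 2.1

Let $\mu$ be the posterior. Its density with respect to $\pi$ is positive and basic. So $\Pi$ is also the conditional expectation under $\mu$, that is, the orthogonal projection of $L^2(\mu)$ onto the basic functions.

**(i) ⇔ (ii).** That (i) implies (ii) is immediate. The converse follows Burke & Rosenblatt (1958). Let $u$ be bounded and basic. Reversibility and the Markov property of $\mathcal A\theta$ at time $t$ give

$$\|P_tu\|^2=\mathbb E[u(\theta_0)u(\theta_{2t})]=\mathbb E\Big[\mathbb E[u(\theta_0)\mid\mathcal A\theta_t]\;\mathbb E[u(\theta_{2t})\mid\mathcal A\theta_t]\Big]=\|\Pi P_tu\|^2 .$$

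Hence $P_tu=\Pi P_tu$.

**(i) ⇒ (iii).** The range of $\Pi$ is invariant under the self-adjoint operators $P_t$, so $\Pi$ commutes with them. Therefore $\Pi$ is a contraction of $H^1(\mu)$, and $\mathcal E(v,g)=\mathcal E(v,\Pi g)$ for basic $v\in H^1(\mu)$. For bounded $u,v,g\in H^1(\mu)$, the product rule gives

$$2\int g|\nabla u|^2\,\mathrm d\mu=2\mathcal E(u,ug)-\mathcal E(u^2,g),$$

$$2\int v\,\nabla u\cdot\nabla g\,\mathrm d\mu=\mathcal E(u,vg)+\mathcal E(uv,g)-\mathcal E(v,ug).$$

If $u$ and $v$ are basic, both right sides are unchanged when $g$ is replaced by $\Pi g$. The first identity then shows that $|\nabla u|^2$ is basic.

In the second identity, take $u=\Pi g$ and $v=\Pi\varphi$, with $\varphi\in C_c^\infty$ arbitrary. This gives $\Pi(\nabla u\cdot\nabla g)=|\nabla u|^2$. Hence $|\nabla u|^2\le|\nabla u|\,\Pi|\nabla g|$, which is (iii). By density, the inequality in (iii) extends to all $g\in H^1(\mu)$.

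**(iii) ⇒ (i).** This is the invariance criterion of Ouhabaz (1996). For $g\in C_c^\infty$, (iii) and Jensen's inequality give $\Pi g\in H^1(\mu)$ and $\mathcal E(\Pi g,\Pi g)\le\mathcal E(g,g)$. Both statements extend to $H^1(\mu)$ by density.

For basic $u\in L^2(\mu)$, the resolvent $(1-\varepsilon\mathcal L)^{-1}u$ is the unique minimizer of $\|g-u\|^2+\varepsilon\mathcal E(g,g)$. Applying $\Pi$ increases neither term, so the minimizer is basic. Hence $P_tu=\lim_j(1-t\mathcal L/j)^{-j}u$ is basic.

Since (iii) does not involve $\ell$, (WLD) projects if and only if the prior semigroup $P^0_t=e^{tL_0}$ preserves basic functions. From now on $\mathcal A$ and $p$ are analytic.

**(i) ⇒ (iv).** Apply Lemma B.3(b) with $\ell=0$.

**(iv) ⇒ (i).** We first show that $L_0u$ is basic whenever $u$ is analytic and basic. Let $T$ be a local symmetry defined near $\theta\in R$, and take a chart around $\theta$. Small translations in $y$ are local symmetries, so $u=\bar u(f_I)$ on the chart, with $\bar u$ analytic. Both $u$ and $f_I$ are $T$-invariant, so the same formula holds near $T\theta$. Near both points,

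$$L_0u=\sum_{i\in I}\partial_i\bar u(f_I)\,L_0f_i+\sum_{i,j\in I}\partial_i\partial_j\bar u(f_I)\,\Theta_{ij}. \tag{2}$$

By (iv), the right side has the same value at $\theta$ and at $T\theta$. Lemmas B.2 and B.1 show that $L_0u$ is basic. By induction, so is every $L_0^ju$.

Now let $u$ also be bounded, and let $w$ solve (1). Let $\theta,\theta'$ lie in the set $\Omega$ of Lemma B.2 and have the same image. The Taylor series of $w(\cdot,\theta)$ at zero is $\sum_js^{2j}L_0^ju(\theta)/(2j)!$, and $w(\cdot,\theta')$ has the same series. Both functions are analytic on $\mathbb R$, so they coincide. By Lemma B.1, $w(s,\cdot)$ is basic for every $s$.

We pass from the wave equation to the semigroup as in Cheeger et al. (1982). By the spectral theorem,

$$P^0_tu=(4\pi t)^{-1/2}\int_{\mathbb R}e^{-s^2/4t}\,w(s,\cdot)\,\mathrm ds$$

as an integral in $L^2$ of the prior. So $P_t^0u$ is basic.

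Finally, consider the functions $\cos(\xi\cdot f_I)$ and $\sin(\xi\cdot f_I)$, over all finite $I$ and all $\xi$. They are bounded and analytic, and their span is dense among the basic $L^2$ functions. This proves (i).

**(i) ⇔ (v).** By definition (v) implies (i). Assume (i) and fix a chart. By (iv), $\Theta_{ij}$ and $\beta_i:=L_0f_i$ are analytic functions of $c$ there, and $\Theta_I\succ0$. Put $\bar L=\sum\Theta_{ij}\partial_i\partial_j+\sum\beta_i\partial_i$.

Let $\nu$ be the measure on $C$ that corresponds to $\mathcal A_\#\pi$ restricted to $e(C)$. It is nonzero. It is absolutely continuous because the analytic map $f_I$ is a submersion a.e. on $\mathbb R^d$.

For $\psi\in C_c^\infty(C)$, set $\hat\psi=\psi(f_I)\mathbf 1\{\mathcal A\theta\in e(C)\}$. This function is bounded and basic, and it equals $\psi\circ c$ on $U$. By (i), $(P_t^0\hat\psi-\hat\psi)/t=g_t\circ\mathcal A$ a.e. for some Borel $g_t$. By Lemma B.3(a) on $U$, $g_t\circ e\to\bar L\psi$ in $L^\infty_{\rm loc}(C)$. Hence, for $\varphi\in C_c^\infty(C)$,

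$$\int\varphi\,\bar L\psi\,\mathrm d\nu=\lim_{t\to0}t^{-1}\langle\hat\varphi,P_t^0\hat\psi-\hat\psi\rangle_{L^2(\pi)} .$$

The right side is symmetric in $\varphi$ and $\psi$. Pairing $\varphi\psi$ with a test function equal to one near its support gives $\int\bar L(\varphi\psi)\,\mathrm d\nu=0$. Expanding, we obtain

$$\int\varphi\,\bar L\psi\,\mathrm d\nu=-\int\sum_{i,j}\Theta_{ij}\,\partial_i\psi\,\partial_j\varphi\,\mathrm d\nu .$$

Let $\psi$ equal the $i$-th coordinate near the support of $\varphi$. Then $\sum_j\partial_j(\Theta_{ij}\rho)=\beta_i\rho$ as distributions. So $\nabla\rho$ is $\rho$ times a smooth vector field, and repeated differentiation shows that $\rho$ is smooth. Along each segment $\rho$ solves a linear ODE. Since $\nu\ne0$, it is positive everywhere. Thus

$$\beta_i=\sum_j(\Theta_{ij}\,\partial_j\log\rho+\partial_j\Theta_{ij}).$$

On $U$, $\ell$ is a locally Lipschitz function of $c$, and $\nabla\ell\cdot\nabla f_i=\sum_j\Theta_{ij}\partial_j\ell$ a.e. Itô's formula for $c(\theta_t)$ now gives (FLD). ∎

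### B.3 Proof of Theorem 2.2

(a) By uniqueness in law, each $h\in H$ maps (WLD) started at $\theta$ to (WLD) started at $h\theta$. So $P_t(\bar u\circ\mathcal A)$ is $H$-invariant for every bounded Borel $\bar u$. It is basic by Lemma B.1.

(b) The map $\mathcal A$ is injective near any point of $R$. An element of $H$ close enough to the identity therefore fixes a ball pointwise and is the identity. So $H$ is discrete. If the prior is proper, a ball of prior mass above $1/2$ meets each of its images under $H$. Then $H$ is bounded, hence finite.

Sufficiency is (a). For necessity, suppose that (WLD) projects. Then $\Theta_{ij}$ and $L_0f_i$ are basic. For a proper prior this is Theorem 2.1. For a flat prior it follows from Lemma B.3(b) and the identity $L_0f_i=\mathcal Lf_i-\sum_{j\le n}\partial_j\lambda\,\Theta_{ij}$.

Let $T$ be an analytic local symmetry between connected open subsets of $R$. We have $\nabla f_i=DT^\top(\nabla f_i\circ T)$, and the vectors $\nabla f_i\circ T$ span $\mathbb R^d$. So $\Theta\circ T=\Theta$ forces $DT\,DT^\top=I$. Thus $T$ is the restriction of a Euclidean isometry. By analyticity, this isometry preserves $\mathcal A$ on all of $\mathbb R^d$.

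It therefore preserves both $\Delta f_i$ and $L_0f_i$. Subtracting gives $\nabla\log\big((p\circ T)/p\big)\cdot\nabla f_i=0$ for all $i$, so $(p\circ T)/p$ is constant. The constant is one, because $p$ is either constant or integrable. Hence $T\in H$.

By Lemma B.2, $\mathcal A^{-1}(\mathcal A\theta)\cap R=H\theta$ for $\theta\in\Omega$. It remains to discard the $\theta$ whose fiber meets the null set $Z=\mathbb R^d\setminus R$. In a chart, such $\theta$ lie in $c^{-1}(f_I(Z))$. This set is null, because $f_I:\mathbb R^d\to\mathbb R^d$ is smooth and $c$ is a diffeomorphism. ∎

### B.4 Proof of Theorem 2.3

Suppose that (a) and (b) hold. The algebra is closed under $L_0$, and hence under

$$(u,v)\mapsto\nabla u\cdot\nabla v=\tfrac12\big(L_0(uv)-uL_0v-vL_0u\big). \tag{3}$$

So the analytic model $r$ satisfies Theorem 2.1(iv). By (a), it has the same basic functions as $\mathcal A$. The proof of Theorem 2.1 uses only that $\ell$ is basic and locally Lipschitz. This gives sufficiency and the last assertion.

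Conversely, suppose that (WLD) projects. By Theorem 2.1 we may take $\ell=0$. Let $\mathcal P$ be the algebra of basic polynomials. Steps 1 and 4 adapt the averaging argument of Lytchak & Radeschi (2018) for foliations of spheres. Steps 2 and 3 produce the grading and the squared norm, which in their setting are given.

**Step 1: $\Pi$ preserves polynomials.** The operator $\Pi$ commutes with $P^0_t$, so it preserves each eigenspace of $L_0$. By Appendix A.3, it maps polynomials onto $\mathcal P$. Hence $\mathcal P$ is dense among the basic $L^2$ functions. It is closed under $L_0$, and therefore under (3).

**Step 2: $\Pi$ does not raise degrees.** Fix $k\ge1$. Put $s=(1+|\theta|^2)^{1/2}$ and $q=\Pi(s^{2k})$, a polynomial with $q\ge1$. Condition (iii), extended to $H^1(\pi)$, and Jensen's inequality give

$$|\nabla q|\le2k\,\Pi(s^{2k-1})\le2k\,q^{1-1/(2k)} .$$

So $q^{1/(2k)}$ is 1-Lipschitz, and $q=O(s^{2k})$. If $\deg g\le k$, then $(\Pi g)^2\le\Pi(g^2)=O(q)$, so $\deg\Pi g\le k$. Being self-adjoint, $\Pi$ preserves each $\mathcal H_k$. Thus $\mathcal P=\bigoplus_k(\mathcal P\cap\mathcal H_k)$.

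**Step 3: the squared norm is basic.** Let $\mathcal J$ be the space of symmetric matrices $Q$ with $\theta^\top Q\theta\in\mathcal P$. Let $V$ be the sum of their ranges. By (3), $\mathcal J$ is closed under $(Q,Q')\mapsto QQ'+Q'Q$.

The sum of the squares of a basis of $\mathcal J$ has range $V$, and all its positive powers lie in $\mathcal J$. A linear combination of these powers is the orthogonal projection onto $V$. So $|\theta_V|^2\in\mathcal P$.

Let $u\in\mathcal P\cap\mathcal H_k$. Since $\mathbb E[u\nabla^2u]=0$, the $\mathcal H_2$-component of $u^2$ is $\theta^\top M\theta$ plus a constant, where $M=\mathbb E[\nabla u\nabla u^\top]$. By Step 2, $M\in\mathcal J$. For $v\perp V$ we get $\mathbb E(v\cdot\nabla u)^2=v^\top Mv=0$. So every element of $\mathcal P$ depends only on $\theta_V$.

It follows that the operator $u\mapsto\theta\cdot\nabla u=\frac12\nabla|\theta_V|^2\cdot\nabla u$ preserves $\mathcal P$. Hence $\mathcal P$ contains the homogeneous parts of its elements. For homogeneous $u\in\mathcal P$, the two terms of $L_0u=\Delta u-(\Sigma^{-1}\theta)\cdot\nabla u$ have different degrees, so both lie in $\mathcal P$.

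**Step 4: finite generation.** This is Hilbert's argument. Consider the ideal of $\mathbb R[\theta]$ generated by the homogeneous elements of $\mathcal P$ of positive degree. Finitely many of them, $r_1,\dots,r_m$, generate it.

A homogeneous $u\in\mathcal P$ of degree $k>0$ can be written as $\sum_ag_ar_a$ with $\deg g_a<k$. Applying $\Pi$ gives $u=\sum_a(\Pi g_a)r_a$, where $\Pi g_a\in\mathcal P$ has degree below $k$. By induction, $\mathcal P=\mathbb R[r_1,\dots,r_m]$, which proves (b). The density in Step 1 shows that $r$ and $\mathcal A$ generate the same $\sigma$-field up to null sets, which is (a). ∎

### B.5 Proof of Theorem 3.1

(a) We use the identifiability theorem of Vlačić & Bölcskei (2021), which extends Fefferman (1994). Call a tanh network *regular* if all its weights are nonzero and no two neurons of a layer have the same incoming weights and bias up to a common sign. The theorem implies that two regular networks with the same architecture and the same function differ only by permutations and sign changes of hidden neurons.

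Regular parameters have full measure. Permutations and sign changes are isometries that preserve $\mathcal A$ and $p$. Now apply Theorems 2.2(a) and 2.1.

(b) Suppose that (WLD) projects, and take $V$ from Theorem 2.3. By continuity, $\mathcal A(\theta+tv)=\mathcal A\theta$ for all $\theta$, all $t$ and all $v\perp V$. We claim that if a preactivation in layer $l$ is invariant under translation along $v$, then $v$ vanishes on its incoming parameters and on all earlier layers.

The claim is clear for $l=1$. For $l>1$, write the preactivation as $w\cdot h^{l-1}+b$. Invariance for all $w$ gives

$$h^{l-1}(\theta+tv)=h^{l-1}(\theta),\qquad v_w\cdot h^{l-1}+v_b=0 .$$

Now vary the biases of layer $l-1$. The second equation gives $v_w=0$ and $v_b=0$. The first shows that $z^{l-1}_i(\theta+tv)-z^{l-1}_i(\theta)$ belongs to the group of periods of $\sigma$. That group is discrete, and the difference is continuous in $t$ and vanishes at $t=0$. So it vanishes identically, and the claim follows by induction.

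Applying the claim to $f$ gives $V=\mathbb R^d$. Thus $|\theta|$ is basic, and every local symmetry preserves it. Each listed activation has a local symmetry that does not. Below, $(w,b)$ are the incoming parameters of one hidden neuron, $a$ is its vector of outgoing weights, and $b'$ is the bias vector of the next layer.

- *ReLU, leaky ReLU, identity:* $(w,b,a)\mapsto(2w,2b,a/2)$.
- *Period $\omega$:* $b\mapsto b+\omega$.
- *Sigmoid:* $(w,b,a,b')\mapsto(-w,-b,-a,b'+a)$, since $\sigma(-z)=1-\sigma(z)$.
- *ELU and SELU:* here $\sigma\ge-\kappa$ for some $\kappa>0$, and $\sigma$ is linear on $[0,\infty)$. Take a neuron in the second hidden layer. On the open set where all $w_i>0$ and $b>\kappa\sum_iw_i$, its preactivation is positive at every input. The rescaling in the first item is a local symmetry there.

So (WLD) does not project. By Theorem 2.1, the stationary process $\mathcal A\theta_t$ is not Markov. ∎

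### B.6 Proof of Theorem 3.2

The converse statement follows from the equivariance argument in Appendix B.3. We prove the main statement.

Let $N$ be the number of hidden neurons. Assign a real number $\gamma_j$ to each of them, and put $\gamma=0$ on input and output nodes. Let $D_\gamma$ be the diagonal matrix with entry $\gamma_j-\gamma_i$ on the weight from $i$ to $j$, and entry $\gamma_j$ on the bias of $j$. The rescalings $e^{D_\gamma}$ preserve $\mathcal A$.

Grillo & Montúfar (2026) prove that, under our width assumption, there is a nonempty open set $U_0$ of *identifiable* parameters. This means that if $\theta\in U_0$ and $\mathcal A\theta'=\mathcal A\theta$, then $\theta'$ is obtained from $\theta$ by a rescaling and a permutation. Shrink $U_0$ so that the coordinates of each of its points are nonzero and distinct.

**Step 1: finitely many inputs detect the rescaling orbits.** Consider finite sets $I$ and nonempty open sets $U\subset U_0$ on which $f_I$ is polynomial of constant rank. Choose a pair with the largest rank $k$, and shrink $U$ to a product neighborhood for $f_I$.

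Each $f_i$ is piecewise polynomial. By maximality, its derivative along the fibers of $f_I|_U$ vanishes a.e. Being locally Lipschitz, it is constant on those fibers. By identifiability, each such fiber lies in finitely many rescaling orbits, so $d-k\le N$. The orbits have dimension $N$, since the biases are nonzero, and $f_I$ is constant on them. Hence the kernel of $J=Df_I(\theta)$ is exactly the tangent space of the rescaling orbit, for every $\theta\in U$.

**Step 2: the kernel fixes the scale.** We claim that if $\theta\in U$ and $\Theta_I(e^{D_\gamma}\theta)=\Theta_I(\theta)$, then $\gamma=0$. The hypothesis reads $J(e^{-2D_\gamma}-\mathrm{Id})J^\top=0$. By Step 1,

$$v^\top(e^{-2D_\gamma}-\mathrm{Id})v=0\quad\text{for every }v\text{ orthogonal to the rescaling orbit at }\theta. \tag{4}$$

Suppose that $\gamma\ne0$, and take a neuron $j$ with $\gamma_j\ne0$ in the earliest possible layer. Define $v$ as follows.

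- On the incoming weights and bias of $j$, let it be a nonzero vector $v_j$ orthogonal to $(w_j,b_j)$.
- On the bias of each hidden neuron $i$ in the preceding layer, let it be $v_{ji}w_{ji}/b_i$.
- Let it be zero elsewhere.

The rescaling direction of a neuron consists of its incoming parameters and the negatives of its outgoing weights. So $v$ is orthogonal to all these directions. The left side of (4) equals $(e^{-2\gamma_j}-1)|v_j|^2\neq0$, a contradiction.

Since $\Theta_I$ is invariant under permutations, the pair $(\mathcal A\theta,\Theta_I(\theta))$ determines any $\theta\in U$ up to permutation.

**Step 3: from an open set to the whole space.** Apply Theorems 2.1 and 2.3 to the model $(\mathcal A,S)$. It has the same basic functions as a polynomial map $r$, and the prior dynamics projects for $r$. Each $f_i$ is basic for $r$. By Lemma B.3(b) with $\ell=0$, so is $\Theta_I$. By Step 2, every local symmetry of $r$ maps almost every point of $U$ in its domain to a permutation of that point.

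If $r$ had rank below $d$, we could take a chart for $r$ inside $U$. A small nonzero translation along its fibers would contradict the previous conclusion, because the points of $U$ have distinct coordinates. So $r$ has rank $d$.

By Theorem 2.2(b), almost every fiber of $r$ is an orbit of a finite group $H$ of isometries preserving $r$. Each $h\in H$ agrees with some neuron permutation on a subset of $U$ of positive measure. Both maps are affine, so they are equal. Thus every permutation-invariant Borel function is $H$-invariant, and it is basic for $r$ by Lemma B.1. ∎
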